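# Turning Polytopes into Small Tables: Three Inequalities Determine the Universal Axial Transportation Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a 3-way table be to hold a given system of linear equations? Every rational polytope is a face of an axial transportation polytope, and this is what allows integer feasibility to be played as a game on tables. We determine, up to a constant factor in each side, all table formats that can hold every polytope with $m$ equations, $n\ge 2m$ variables and $\beta$-bit coefficients, provided $n$ is not exponential in $m\beta$. The answer is given by three inequalities. When they hold, a polynomial-time algorithm builds a representation that preserves lattice points. When they fail by more than a constant factor, no representation exists, and for $\beta\le m$ not even the face lattice can be reproduced. We also bound the number of rounds needed to win the resulting game, independently of the right-hand side.

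## 1 Introduction

Integer programs of very special shape can be as expressive as general ones. De Loera and Onn [3, 4] proved that every rational polytope $P=\{y\ge0: Ay=b\}$ can be rewritten in polynomial time as a face of a 3-way axial transportation polytope. This is Theorem 1 of Wu and De Loera [12], who use it to turn the *integer feasibility problem* into a game in which a player moves between tables until all forbidden entries vanish. The format of the table is the size of the board, so it matters how small it can be.

Suppose that $A$ is $m\times n$ with $\beta$-bit entries, and put $L=mn\beta$. The construction of [3, 4, 12] has worst-case format $\Theta(L)\times\Theta(L)\times\Theta(m+n\beta)$. We know of no earlier determination of the formats that are actually needed. We find the whole trade-off between the sides of the table. Here are three consequences, under the hypotheses of Theorem 1(b) below.

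| Quantity | Construction of [3, 4, 12] | Optimum, proved here |
|---|---|---|
| Side of a cubical table | $L$ | $\Theta(m\beta+L/\log L)$ |
| Number of slices, all sides polynomial | $n\beta$ | $\Theta(m+m\beta/\log L)$ |
| Number of entries, when $n\ge m\beta$ | $L^3/m$ | $\Theta(L^3/n)$ |

Several ingredients come from earlier work. Our last step is the unary encoding of [3, 4]. Splitting equations into digits with carries is used by Knop, Pilipczuk and Wrochna [6] and by Rohwedder and Węgrzycki [10]. Together with [4], that idea already leads to one point of our trade-off, the format $O(L)\times O(L)\times O(m\beta)$. We combine it with baby steps and giant steps, as in Paterson and Stockmeyer [8], and with Lupanov's block method [7]. The first line of the table parallels Pippenger's theorem on addition chains [9].

For the lower bounds we suppress nodes of degree two, as is done for faces of Birkhoff polytopes [1, 2], and we count in the manner of Shannon [11]. To handle face lattices we use the Lawrence construction [13, §6.6] and repeated squaring in the spirit of Goodman, Pollack and Sturmfels [5].

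## 2 Basic notions: formats and representations

An *axial transportation polytope of format* $p\times q\times h$ consists of the nonnegative real arrays $(x_{ijk})$ with prescribed 1-margins. These are the sums over each *row* ($i$ fixed), each *column* ($j$ fixed) and each *slice* ($k$ fixed). A face is obtained by forcing some entries to be zero. The other entries are *enabled*. A format can always be enlarged by adding zero margins.

As in [4], a face $F$ *represents* $P\subset\mathbb R^n$ if erasing all but $n$ specified entries maps $F$ bijectively onto $P$, and maps the integer points of $F$ onto those of $P$.

Let $m,n,\beta$ be positive integers. Let $\mathcal P(m,n,\beta)$ be the class of nonempty bounded sets $\{y\ge0:Ay=b\}$, where $A,b$ are integral, $A$ has at most $m$ rows and at most $n$ columns, and $|a_{ij}|\le2^\beta$. There is no bound on $b$. We write $\|B\|$ for the sum of the absolute values of the entries of a matrix $B$. Logarithms are binary, and

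$$\Phi(a,b)=\log\binom{a+b}{a}.$$

This function is symmetric and increasing, and $\Phi(a,b)\le a+b$. For positive integers $a,b,t$ we have the standard estimates

$$\Phi(ta,tb)\ge t\,\Phi(a,b),\qquad \Phi(a,b)\ge b\log\Big(1+\frac ab\Big),\qquad \Phi(a,b)\le b\log\frac{6a}{b}\ \text{ if } a\ge b. \tag{1}$$

Call a pair of integers $(r,h)$ with $r\ge\max(h,n)$ *admissible* if

$$\text{(A1)}\ \ h\ge m,\qquad \text{(A2)}\ \ \Phi(r,h)\ge m\beta,\qquad \text{(A3)}\ \ \Phi\big(r,\,h(h+n)\big)\ge L=mn\beta .$$

Our main result is the following.

**Theorem 1.** *There is an absolute integer constant $C$ with these properties.*

*(a) If $(r,h)$ is admissible, then every $P\in\mathcal P(m,n,\beta)$ is represented by a face of format $r'\times r'\times h'$ with $r'\le Cr$ and $h'\le Ch$. The face is computed in time polynomial in $r$, $L$ and the bit length of $b$. Its margins are integers, and its $2r'$ enabled entries do not depend on $b$.*

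*(b) Let $n\ge2m$, $m\beta\ge C\log n$ and $p\ge q\ge h$. If every $P\in\mathcal P(m,n,\beta)$ is represented by a face of format $p\times q\times h$, then $(Cq,Ch)$ is admissible.*

*(c) If also $\beta\le m$, then the conclusion of (b) holds even when every $P\in\mathcal P(m,n,\beta)$ is merely combinatorially equivalent to a face of that format, with arbitrary real margins.*

The longest side $p$ does not occur in the conclusion, so lengthening one side alone does not help. Call a format *universal* if its faces represent all of $\mathcal P(m,n,\beta)$.

**Corollary 1.** *Let $n\ge2m$ and $m\beta\ge C\log n$.*

1. *The smallest universal cubical format has side $\Theta(m\beta+L/\log L)$.*
2. *For fixed $\varepsilon>0$ there is a universal format with sides $O(L^{1+\varepsilon})$ and $O(m+m\beta/\log L)$ slices. In a universal format with sides $L^{O(1)}$, every side is $\Omega(m+m\beta/\log L)$.*
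3. *Some format $O(L)\times O(L)\times O(m\beta)$ is universal. If $n\ge m\beta$, every universal format has $\Omega(L^3/n)$ entries.*

The next two sections present the tools. The proofs of Lemmas 2–4, Theorem 1 and Corollary 1 are in the Appendix.

## 3 Admissible Formats are Large Enough

The starting point is the unary construction of De Loera and Onn [3, 4], which is reproduced in the appendix of [12]. We quote it.

**Lemma 1.** *Let $\{x\ge0:Bx=c\}$ be a nonempty polytope, where $B,c$ are integral and $B$ has $m'$ rows. It is represented by a face of format $r'\times r'\times(m'+1)$ with $r'\le\|B\|$. The margins are integers, and there are $2r'$ enabled entries, determined by $B$. The running time is polynomial in $\|B\|$ and the input size.*

So slices pay for equations, while rows and columns pay for coefficients. We must control both costs at once.

A *program* is a list of assignments, each defining a new variable as an integer linear combination of the inputs and earlier variables. The *weight* of an assignment is one plus the sum of the absolute values of its coefficients. The weight of a program is the sum of these weights.

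**Lemma 2.** *If a program with $t$ assignments and weight $w$ computes the coordinates of $Ay$, then the polytope $P=\{y\ge0:Ay=b\}\in\mathcal P(m,n,\beta)$ has a representation as in Lemma 1 with $r'\le w+m$ and at most $t+m+1$ slices.*

The next lemma is Lupanov's method [7], with both costs recorded.

**Lemma 3.** *Let $D$ be an $M\times N$ integer matrix with entries in $[-4,4]$, let $\omega=\min(M,N)$, and let $g\ge1$ be an integer. Then $x\mapsto Dx$ is computed by a program with at most $M+\omega9^g$ assignments and weight $O(MN/g+M+N+\omega g9^g)$.*

Any integer of absolute value at most $B^t$ can be written as $\sum_{0\le s<t}d_sB^s$ with integers $|d_s|\le B$. Step 1 below uses this twice, first with $B=2^K$ and then with $B=2^k$.

**Algorithm 1: Representation in a prescribed format**

*Input:* $P\in\mathcal P(m,n,\beta)$ and an admissible pair $(r,h)$.

*Output:* A face representing $P$.

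1. Put
$$v=\min(\beta,\lceil 2h/m\rceil),\quad K=\lceil\beta/v\rceil,\quad u=\min(K,\lceil h/n\rceil),\quad k=\lceil K/u\rceil .$$
Find an integer matrix $D$ with $M=mv$ rows, $N=nu$ columns and entries of absolute value at most $2^k$, such that
$$a_{ij}=\sum_{s=0}^{v-1}\sum_{t=0}^{u-1}D_{(i,s),(j,t)}\,2^{Ks+kt}.$$
2. Write $y_{j,0}$ for $y_j$, and assign $y_{j,t}=2^ky_{j,t-1}$ for $0<t<u$.
3. Compute $w_{i,s}=\sum_{j,t}D_{(i,s),(j,t)}y_{j,t}$. If $r\ge h(h+n)$, use one assignment for each $(i,s)$. Otherwise use Lemma 3, with $g$ the least positive integer such that $18^g\omega\ge h$.
4. Assign $z_{i,v-1}=w_{i,v-1}$ and $z_{i,s}=w_{i,s}+2^Kz_{i,s+1}$ for $s=v-2,\dots,0$. Then $z_{i,0}=(Ay)_i$.
5. Apply Lemma 2 to this program.

We show in the Appendix that (A2) pays for Steps 2 and 4, and that (A3) pays for Step 3.

## 4 A Face is a Network with Few Side Constraints

The lower bounds must cover all faces, including those that Algorithm 1 never produces. They rest on one structural lemma.

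**Lemma 4.** *Let $F$ be a face of dimension $d\ge1$ and format $p\times q\times h$, and let $V$ be the linear span of $F-F$. There are*

- *a directed multigraph $\Gamma$ with $s\le3(d+h-1)$ arcs and at most $s$ nodes, and*
- *an integer $h\times s$ matrix $W$ with $\|W\|\le2(d+q+h)$,*

*such that $V$ is isomorphic to the space $V_0$ of circulations $z$ on $\Gamma$ with $Wz=0$. Under this isomorphism each entry of the table is either $0$ or $\pm z_f$ for some arc $f$. Moreover:*

*(i) $F$ has at most $6(d+h-1)$ facets.*

*(ii) If setting some entries to zero cuts $V$ down to a line, then this line is spanned by an integer table with entries of absolute value at most $2^{\Phi(2(d+q+h),\,h)}$.*

We call $(\Gamma,W)$ a *skeleton* of $F$. Part (i) yields (A1), part (ii) yields (A2), and counting skeletons yields (A3).

By (i), a polygonal face has at most $6(h+1)$ edges. Hence no fixed number of slices suffices for all polygons, even combinatorially. By contrast, three slices suffice for all rational polytopes when 2-margins are prescribed [4].

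## 5 Integer Feasibility Testing is a Short Game on Small Tables

Theorem 5 of [12] reduces integer feasibility to finding a sequence of moves that ends at a *winning* table, an integer table whose forbidden entries vanish. It does not bound the length of that sequence. A *swap* is a margin-preserving move with two entries $+1$, two entries $-1$ and all others zero. A *round* repeats one swap any number of times, possibly zero, keeping the table nonnegative.

**Theorem 2.** *Let $(r,h)$ be admissible and $P\in\mathcal P(m,n,\beta)$. Within the time bound of Theorem 1(a), one can compute a face of format $O(r)\times O(r)\times O(h)$ representing $P$, an initial table, and a list of $O(r)$ swaps that does not depend on $b$. Every winning table is reached by playing one round of each swap, in the listed order. In particular, $P$ has an integer point if and only if some such play wins.*

*Proof.* Take the face of Theorem 1(a), with margins $u_i,v_j,w_k$ and total sum $T$. Add a row, a column and a slice, each with index $0$ and margin $2T$. Among the new entries enable only $(0,0,0)$. That entry is forced to equal $2T$, so the new face still represents $P$.

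The initial table has $u_i$ at $(i,0,0)$, $v_j$ at $(0,j,0)$, $w_k$ at $(0,0,k)$, and zeros elsewhere. Write $[ijk]$ for a unit table. For each old enabled entry $(i,j,k)$, list the two swaps

$$[0jk]+[000]-[0j0]-[00k],\qquad [ijk]+[000]-[i00]-[0jk].$$

Given a winning table $x$, play each of them $x_{ijk}$ times. The entry $(0,j,k)$ rises and returns to zero. The entries on the three axes decrease monotonically and end at zero, because $x$ has the prescribed margins. So the play is legal and ends at $x$. ∎

In the setting of Corollary 1, $O(m\beta+L/\log L)$ rounds therefore suffice, however large $b$ is. The difficulty of the problem now lies in choosing the numbers of repetitions.

## 6 Conclusions and Future Work

We have determined the universal axial formats up to constant factors when $n\ge2m$ and $m\beta\ge C\log n$. Our construction needs neither assumption, but we do not claim it is optimal without them. The best constants remain open, as does the case $\beta>m$ for face lattices. Our lower bounds concern the polytope itself. They do not apply to reductions that preserve only the answer to the feasibility question.

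## Appendix

### A.1 Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Read each assignment as an equation, and add the equations setting the outputs equal to $b$. Every new variable $z$ is an integer linear form in $y$ with coefficients of polynomial bit length. By Cramer's rule we can compute an integer $U$ of polynomial bit length with $|z|\le U$ on $P$. Use $z+U$ in place of $z$ and require it to be nonnegative. This changes only right-hand sides. The resulting polytope projects bijectively onto $P$, and likewise for integer points. Its matrix $B$ has at most $t+m$ rows and $\|B\|\le w+m$. Apply Lemma 1. ∎

*Proof of Lemma 3.* Suppose $N\le M$. Split the columns into $\lceil N/g\rceil$ blocks of size at most $g$. For each block, compute all combinations of its inputs with coefficients in $\{-4,\dots,4\}$. This takes at most $N9^g$ assignments, each of weight at most $4g+1$. Each output is a sum of one combination per block, which adds $M$ assignments of weight $\lceil N/g\rceil+1$.

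Suppose $M<N$. Split the rows into $\lceil M/g\rceil$ blocks of size at most $g$. For each block and each possible column pattern, compute the sum of the inputs whose columns show that pattern in the block. Each block takes at most $9^g$ assignments, of total weight at most $9^g+N$. Each output is a combination of the sums of its block, of weight at most $4\cdot9^g+1$. ∎

*Proof of Lemma 4.* Let $E$ be the set of entries that are not constant on $F$. They are positive at a relative interior point of $F$. Hence $V$ consists of all tables supported in $E$ whose margins are zero.

Form a directed bipartite multigraph $G$, without isolated nodes, with an arc from row $i$ to column $j$ for each $(i,j,k)\in E$. Its circulations are the tables supported in $E$ with zero row and column sums. They form a space of some dimension $g$. The $h$ slice equations cut $V$ out of this space, and their sum vanishes on it. So $g\le d+h-1$.

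No node has degree one, since the corresponding entry would vanish on $V$. Thus $G$ has at most $|E|/2$ row nodes and at most $q$ column nodes. Since $|E|$ is at most $g$ plus the number of nodes, we get $|E|\le2(g+q)$.

Replace each maximal path whose internal nodes have degree two by one arc, and each component that is a cycle by a loop. Call the result $\Gamma$. Circulations on $G$ correspond to circulations $z$ on $\Gamma$, each entry being $\pm z_f$ for the arc $f$ that replaced it. Each component of $\Gamma$ is a loop or has minimum degree at least three. In either case it has no more nodes than arcs, and its number of arcs is at most three times its cycle rank. Hence $s\le3g$. The slice equations become $Wz=0$ with $\|W\|\le|E|$.

Each facet of $F$ has an inner normal $\pm z_f$, and distinct facets have distinct inner normals. This proves (i).

For (ii), the line in $V_0$ is defined by $s-1$ independent equations. Choose them among rows of the incidence matrix of $\Gamma$, unit rows, and rows $W_k$ of $W$. The signed maximal minors of this system span the line. Expand each minor multilinearly, writing the rows $W_k$ as combinations of unit rows. An incidence matrix with unit rows appended is totally unimodular. So each minor has absolute value at most

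$$\prod_{k=1}^h(1+\|W_k\|)\le(1+\|W\|/h)^h,$$

and (1) gives the stated bound. ∎

### A.2 Preprocessing in a Prescribed Format: Proof of Theorem 1(a)

If $A$ has fewer than $m$ rows or $n$ columns, pad it with zeros and erase the dummy inputs from the final program. By Lemma 2, it suffices to show that Algorithm 1 uses $O(h)$ assignments of total weight $O(r)$.

Put $H=h(h+n)$. From (A1) and $uv\le Kv\le2\beta$ we get

$$M\le3h,\qquad n(u-1)<h,\qquad N\le n+h\le2r,\qquad MN\le\min(2L,3H).$$

**Steps 2 and 4.** Either $v=\beta$ and $K=1$, or $v\ge2h/m$. In both cases $k\le K\le1+m\beta/h$. By (A2) and (1), $2^{m\beta/h}\le6r/h$, so $2^k\le2^K\le12r/h$. These two steps have at most $4h$ assignments, each of weight at most $2^K+2$. Their total weight is $O(r)$.

**The entries of $D$.** We claim that $k\le\lceil L/H\rceil$. This is clear if $k=1$. Otherwise $u<K$, which forces $u=\lceil h/n\rceil$ and $v=\lceil2h/m\rceil$. Then $M\ge2h$ and $N\ge\max(n,h)$, so $MN\ge H$. Therefore

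$$k=\lceil\beta/(uv)\rceil=\lceil L/(MN)\rceil\le\lceil L/H\rceil .$$

**Step 3 when $r\ge H$.** By (A3) and (1), $2^{L/H}\le6r/H$, so $2^k\le12r/H$. The $M$ assignments have total weight at most $M+MN2^k\le3h+36r$.

**Step 3 when $r<H$.** Now $L\le\Phi(r,H)<2H$, so $k\le2$ and Lemma 3 applies. Since $\omega\le3h$, the choice of $g$ gives

$$\omega g9^g\le\omega18^g\le18\max(\omega,h)\le54h.$$

So there are $O(h)$ assignments, of total weight $O(L/g+r)$. It remains to show that $\rho=L/r$ is $O(g)$.

If $h\ge n$, then $H\le2h^2$ and $L\ge\omega^2/2$. If $h<n$, then $H\le2hn$ and $L\ge nM\ge n\omega$. As $h/\omega\le18^g$, both cases give $H/L\le4\cdot18^{2g}$. By (A3), (1) and the inequality $\rho\le2\cdot2^{\rho/2}$,

$$2^\rho\le\frac{6H}{r}=6\rho\,\frac HL\le48\cdot18^{2g}\cdot2^{\rho/2}.$$

Hence $\rho=O(g)$.

The program is explicit, has size $O(r)$, and does not involve $b$. The remaining assertions follow from Lemmas 1 and 2. ∎

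### A.3 Representing Polytopes Requires Admissible Formats: Proofs of Theorem 1(b) and (c)

All implied constants below are absolute and independent of $C$. In case (c) we have $m^2\ge m\beta\ge C$, so we may assume that $m$ exceeds any fixed constant.

**Step 1: polygons force $m\le11h$.** We may assume $m\ge2$. In the $m+2\le n$ nonnegative variables $y_0,\dots,y_{m+1}$, consider

$$y_{i-1}-2y_i+y_{i+1}=2\quad(1\le i<m),\qquad y_0+y_m+y_{m+1}=m^2+1.$$

The equations define a plane with coordinates $y_0,y_m$, and the nonnegative solutions form a bounded set. For each $j=0,\dots,m$, the solution with $y_i=(i-j)^2$ for $i\le m$ is nonnegative and has $y_j$ as its only zero coordinate. So we have a polygon in $\mathcal P(m,n,\beta)$ with at least $m+1$ edges. Lemma 4(i) gives $m+1\le6(h+1)$, hence $m\le11h$.

**Step 2: many skeletons are needed.** A *marked skeleton* is a skeleton together with a list of $n$ symbols, each either $0$ or a signed arc. We show that the faces of our format of dimension between $1$ and $n$ give at least $2^{\delta L}$ marked skeletons, for an absolute $\delta>0$.

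*Case (b).* Take $A=[I_m\mid J]$ with $J\in\{1,\dots,2^\beta\}^{m\times(n-m)}$, and $b=A\mathbf 1$. The polytope contains $\mathbf 1$, so its direction space is $\ker A$. Mark the skeleton of a representing face by the entries that represent $y_1,\dots,y_n$. The marked skeleton determines $\ker A$, hence $J$. There are at least $2^{L/2}$ choices of $J$.

*Case (c).* Put $\mu=\lfloor m/500\rfloor$, $\nu=\lceil n/2\rceil$ and $\gamma=\min(\beta,\mu)$. Since $\beta\le m$, we have $\mu\nu\gamma=\Omega(L)$. Let

$$\Pi=\Big\{y\in\mathbb R^\nu_{\ge0}:\sum y_j\le1\Big\}\times\Big\{\sigma\in\mathbb R^\mu_{\ge0}:\sum\sigma_i\le1\Big\}\times[0,1]^\gamma .$$

For $t\in[0,1]^\gamma$ write $\operatorname{val}(t)=\sum_{s=0}^{\gamma-1}2^st_s$. For $J\in\{0,\dots,2^\gamma-1\}^{\mu\times\nu}$, let $P_J$ consist of the points $(y,\sigma,t)\in\Pi$ with

$$\sum_jJ_{ij}y_j+2^\gamma\sigma_i-\operatorname{val}(t)\le2^\gamma\qquad(1\le i\le\mu). \tag{2}$$

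With slack variables there are $\mu+\gamma+2\le4\mu\le m$ equations and at most $\nu+6\mu\le n$ variables. In this form $P_J\in\mathcal P(m,n,\beta)$.

The inequalities (2) are strict at the points of $\Pi$ with $\sigma=0$, and at $(0,e_1,\mathbf 1)$. Every facet of $\Pi$ contains such a point. So $P_J$ is full-dimensional, and every facet of $\Pi$ induces a facet of $P_J$, which we call a *base facet*. A vertex $(e_j,e_i,t)$ of $\Pi$ lies in $P_J$ exactly when $\operatorname{val}(t)\ge J_{ij}$. Hence $J$ is determined by which sets of base facets have a common point.

For each $J$, choose a face $F$ combinatorially equivalent to $P_J$. Mark its skeleton by the inner normals $\ell_1,\dots,\ell_{n'}$ of its $n'\le n$ facets, listing the base facets first in a fixed order and padding with zeros. Then $F$ is affinely isomorphic to

$$\{z\in V_0:\ \ell_i(z)+c_i\ge0\ \text{ for all } i\le n'\}$$

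for some real vector $c$. We bound the number of matrices $J$ that can share a marked skeleton, that is, for which only $c$ varies.

The space $\Lambda$ of linear dependencies among the $\ell_i$ on $V_0$ has dimension $\kappa=n'-\dim F\le4\mu$. By Farkas' lemma, the facets indexed by a set $I$ have no common point exactly when some $\lambda\in\Lambda$ has $\lambda_i\ge0$ for all $i\notin I$ and $\lambda\cdot c<0$. Every vector of $\Lambda$ is a sign-compatible sum of vectors of minimal support, so $\lambda$ may be taken of minimal support. Thus $J$ is determined by the signs of $\lambda\cdot c$ over such $\lambda$.

Up to scaling, each such $\lambda$ is determined by $\kappa-1$ of its zero coordinates. Their number is therefore $T\le\binom n{\kappa-1}\le(en/4\mu)^{4\mu}$. The signs depend only on $c$ as an element of the $\kappa$-dimensional space $\Lambda^*$. On that space $T$ linear forms have at most $(2T+1)^\kappa$ sign patterns, by the usual induction on the number of hyperplanes. The logarithm of this number is at most

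$$16\mu^2\log(3n/\mu)\le\mu n/4\le\mu\nu\gamma/2,$$

where we used $n/\mu\ge1000$. There are $2^{\mu\nu\gamma}$ matrices $J$, so at least $2^{\mu\nu\gamma/2}$ marked skeletons occur.

**Step 3: few skeletons are available.** Put $S=3(n+h)$, $R=2(n+q+h)$ and $\Psi=\Phi(R,hS)$. By Lemma 4, there are at most $S^{2S+1}$ choices for $\Gamma$, with nodes and arcs numbered, and at most $(2S+1)^n\le S^S$ choices for the marks. The positive and negative parts of $W$ are each lists of at most $hS$ nonnegative integers with sum at most $R$. This leaves at most $2^{2\Psi}$ choices for $W$. Hence

$$\delta L\le4S\log S+2\Psi. \tag{3}$$

Recall that $L\ge Cn\log n$. If $q\le n$, then $h\le n$ and $R,S\le6n$, so the right side of (3) is $O(n\log n)$. This is impossible for large $C$. Therefore $q>n$ and $R\le6q$.

If $h\le n$, then $4S\log S=O(n\log n)$, which is at most $\delta L/2$ for large $C$. If $h>n$, then $S\le6h$ and $\Psi\ge\Phi(h,hS)\ge h\log S$, so $4S\log S\le24\Psi$. In both cases

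$$L=O\big(\Phi(6q,\,3h(h+n))\big). \tag{4}$$

**Step 4: large minors are needed.** Put $\Delta=2^{\Phi(6q,h)}$. Since $q>n$, Lemma 4(ii) holds with the bound $\Delta$ for every face of dimension at most $n$. We prove

$$m\beta\le32\,\Phi(6q,h). \tag{5}$$

*Case (b).* Take the segment of nonnegative solutions of

$$y_i=2^\beta y_{i-1}\quad(1\le i<m),\qquad 2^\beta y_{m-1}+y_m=1.$$

Its direction satisfies $y_m=-2^{m\beta}y_0$. Lemma 4(ii) gives $\Delta\ge2^{m\beta}$.

*Case (c).* Choose the integer $\tau$ with $m\beta/16<2^\tau\le m\beta/8$, and let

$$\mathcal A=\{1\}\cup\{2^{2^i}:0\le i\le\tau\}.$$

On $\mathbb R^3$ consider the linear forms $\xi_1,\xi_2,\xi_3$, followed by $\xi_i-a\xi_j$ for $i<j$ and $a\in\mathcal A$. Their number is $k=3\tau+9$, which is $O(\log m)$ since $\beta\le m$. They map $\mathbb R^3$ onto a subspace $X\subset\mathbb R^k$. Define

$$\mathcal K=\{(y^+,y^-)\in\mathbb R^{2k}_{\ge0}:\ y^+-y^-\in X\},\qquad P=\Big\{y\in\mathcal K:\ \sum_f(y_f^++y_f^-)\le1\Big\}.$$

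This polytope has dimension $k+3$. No coordinate vanishes identically on $X$, so each of the $2k$ coordinates is the only zero coordinate of some point of $\mathcal K$. Hence they define $2k$ distinct facets, which are all the facets through the vertex $0$.

*An affine copy of $P$ lies in $\mathcal P(m,n,\beta)$.* Read $\xi_j$ as $y_j^+-y_j^-$. For $j=2,3$ and $1\le t\le m/8$, introduce a variable equal to $2^{\beta t}\xi_j$, defined from the previous one by one equation. Shift these variables by integers to make them nonnegative on $P$. Every $a\xi_j$ with $a\in\mathcal A$ is an integer at most $2^\beta$ times some $2^{\beta t}\xi_j$ with $0\le t\le m/8$. So $P$ is described by at most $m/4+k\le m$ equations in at most $m/4+2k+1\le n$ variables, with coefficients bounded by $2^\beta$.

*The face lattice fixes the signs.* Let $F$ be a face combinatorially equivalent to $P$. For each facet through the vertex corresponding to $0$, choose a table entry whose vanishing defines that facet. These $2k$ entries map the direction space $V$ of $F$ isomorphically onto a subspace $Y\subset\mathbb R^{2k}$. They map the cone of $F$ at that vertex onto $\mathcal K'=Y\cap\mathbb R^{2k}_{\ge0}$. By the combinatorial equivalence, the points of $\mathcal K$ and of $\mathcal K'$ have the same family of supports.

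Since $e_f^++e_f^-\in\mathcal K$, there are $\lambda_f>0$ with $e_f^++\lambda_fe_f^-\in\mathcal K'$. Hence $X'=\{x:(x,0)\in Y\}$ has dimension three. A vector $x$ lies in $X'$ exactly when the point with

$$y_f^+=\max(x_f,0),\qquad y_f^-=\lambda_f\max(-x_f,0)$$

lies in $\mathcal K'$. The same holds for $X$ and $\mathcal K$ with all $\lambda_f=1$. Therefore $X$ and $X'$ have the same sign vectors.

*The signs force repeated squaring.* As on $X$, the first three coordinates $\xi_1,\xi_2,\xi_3$ vanish together only at the origin of $X'$, so they are coordinates on $X'$. Consider the sign vectors in $X$ given by the three unit vectors $\xi$. They show that on $X'$ the coordinate indexed by $(i,j,a)$ is a positive multiple of $\xi_i-c_{ij}(a)\xi_j$, for some $c_{ij}(a)>0$.

Let $a,a',aa'\in\mathcal A$. The vector of $X$ with $\xi=(aa',a',1)$ vanishes at the coordinates $(1,2,a)$, $(2,3,a')$ and $(1,3,aa')$. A vector of $X'$ with the same signs gives

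$$c_{12}(a)\,c_{23}(a')=c_{13}(aa').$$

Taking $a=1$ or $a'=1$ shows that $\varphi(a)=c_{ij}(a)/c_{ij}(1)$ does not depend on the pair $i<j$. Taking $a'=a$ gives $\varphi(a^2)=\varphi(a)^2$ whenever $a,a^2\in\mathcal A$. The sign vector given by $\xi=(1,1,0)$ shows that $\varphi(2)\ne1$.

Finally, $c_{12}(a)$ is the ratio $\xi_1/\xi_2$ on the line of $X'$ where $\xi_3$ and the coordinate $(1,2,a)$ vanish. This line is obtained from $V$ by setting table entries to zero, namely those two and all the $y_f^-$. Since $\xi_1$ and $\xi_2$ are table entries, Lemma 4(ii) shows that $c_{12}(a)$ is a quotient of positive integers at most $\Delta$. Consequently

$$\varphi(2)^{2^\tau}=\varphi\big(2^{2^\tau}\big)$$

is a quotient of positive integers at most $\Delta^2$. But $\varphi(2)$ is a positive rational other than $1$, so in lowest terms its numerator or denominator is at least $2$. Hence $\Delta^2\ge2^{2^\tau}>2^{m\beta/16}$, which proves (5).

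**Conclusion.** We have shown $q\ge\max(h,n)$, $m\le11h$, (4) and (5). By the first inequality in (1), the constants in (4) and (5) are absorbed when $q$ and $h$ are multiplied by a large integer. So $(Cq,Ch)$ is admissible. ∎

### A.4 Proof of Corollary 1

By Theorem 1 and $pqh\ge q^2h$, it suffices to prove the corresponding bounds for admissible pairs $(r,h)$. We use (1) throughout.

1. Take $r=h=n+m\beta+\lceil2L/\log L\rceil$. Then $\Phi(r,r)\ge r\ge m\beta$ and $\Phi(r,r^2)\ge r\log r\ge L$, so the pair is admissible. Also $n=O(L/\log L)$, since $\log L\le2m\beta$. Conversely, if $(r,r)$ is admissible, then $m\beta\le2r$ and $L\le\Phi(r,2r^2)\le r\log(12r)$.

2. Take $h=m+\lceil m\beta/(\varepsilon\log L)\rceil$ and $r=nh\lceil L^\varepsilon\rceil$. Then $\Phi(r,h)\ge\varepsilon h\log L\ge m\beta$ and $\Phi(r,hn)\ge\varepsilon hn\log L\ge L$. Conversely, every admissible pair has $h\ge m$ and $h\log(6r)\ge m\beta$.

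3. The pair $(L,m\beta)$ is admissible. For the lower bound, (1) implies $\Phi(a,b)=O(a^{1-\theta}b^\theta)$ for each fixed $0<\theta<1$. If $h\le n$, then (A3) with $\theta=1/3$ gives $L^3=O(r^2hn)$. If $h>n$, then (A3) with $\theta=1/5$ gives $r^2h=\Omega(L^{5/2})$. When $n\ge m\beta$ we have $L\le n^2$, so $L^{5/2}\ge L^3/n$. ∎
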